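\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ch}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Threshold for Gaussian Equivalence in\\ Kernel Ridge Regression with Exponential Eigen-decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

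\begin{document}
\maketitle

\begin{abstract}
Cheng, Lucchi, Kratsios and Belius (2024) state that under a strong ridge, kernel ridge regression obeys the same error bounds with generic features as with Gaussian features. We determine how much of this holds for eigenvalues of order $e^{-ak}$ and ridge $e^{-bn}$, where strong means $b\le a$. 1) With Fourier eigenfunctions on the circle, the variance has the Gaussian order when $b/a<4/\pi-1\approx0.273$. For $4/\pi-1<b/a<1$ it diverges as a power of $n$, and we compute the exact exponent. 2) The proof gives the exact exponent of the smallest singular value of a random Fourier matrix at every aspect ratio below one. 3) Over all generic features, the worst-case bias is $e^{-\Theta(n/\log n)}$, the worst-case variance is $e^{(b-o(1))n}$, and the worst-case ridgeless variance is $e^{\Theta(n^2)}$.
\end{abstract}

\section{Introduction}

Learning curves of kernel ridge regression (KRR) are often predicted by replacing the eigenfunctions of the kernel with independent Gaussian variables. The \emph{Gaussian Equivalence Property} (GEP) asserts that this replacement preserves the rate of the test error. Cheng et al.\ \cite{cheng} study it under the generic features assumption of Barzilai and Shamir \cite{barzilai}. They conclude that it holds whenever the ridge is \emph{strong}, that is, at least of the order of the $n$-th eigenvalue. This paper examines that conclusion for exponential eigen-decay.

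\paragraph{Standard kernels}
With eigenvalues $e^{-ak}$, a ridge $e^{-bn}$ leaves about $bn/a$ features essentially unpenalized. Matrix concentration for dependent features controls only $O(n/\log n)$ of them. Under polynomial eigen-decay, this logarithm does not affect any exponent. Under exponential eigen-decay, it puts every $b>0$ beyond the reach of concentration, even for an analytic kernel on the circle.
\begin{center}
\textit{Q1: How strong must the ridge be for a standard kernel to have the Gaussian variance?}
\end{center}

\paragraph{Generic features}
A theory built on minimal assumptions is limited by the worst kernel that satisfies them. This leads to a second question.
\begin{center}
\textit{Q2: What are the best bounds that hold for all generic features?}
\end{center}

\paragraph{Contributions}
\begin{enumerate}
\item[(i)] \textbf{A sharp threshold:} For Fourier features, the variance passes from bounded to polynomially growing at $b/a=4/\pi-1$. We prove upper and lower bounds with the same exponent (Theorem~\ref{thm:krr}).
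\item[(ii)] \textbf{Random Fourier matrices:} We find the exponent of their smallest singular value at every aspect ratio in $(0,1)$ (Theorem~\ref{thm:matrix}).
\item[(iii)] \textbf{Worst-case learning curves:} We construct kernels that attain the general upper bounds on the bias and the variance, on the logarithmic scale (Theorem~\ref{thm:worst}).
\end{enumerate}

\section{Setting}

\subsection{Notations}

Let $K(x,x')=\sum_k\lambda_k\psi_k(x)\psi_k(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\psi_k$ are orthonormal in $L^2(\mu)$. Its reproducing kernel Hilbert space $\Hk$ has norm $\|\sum c_k\psi_k\|_\Hk^2=\sum c_k^2/\lambda_k$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm. The inputs $x_1,\dots,x_n$ are i.i.d.\ from $\mu$, and $f_X=(f(x_i))_{i\le n}$. Given labels $y\in\R^n$, the regressor is
\[
Sy=\operatorname*{argmin}_{f\in\Hk}\ |f_X-y|^2+n\lambda\|f\|_\Hk^2 ,
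\]
or the minimum-norm interpolant if $\lambda=0$. For a target $f^*=\sum\sqrt{\lambda_k}\,\theta_k^*\psi_k$ and independent centered noise of variance $\sigma^2>0$, the test error is $\B+\V$, where
\[
\B=\|Sf^*_X-f^*\|^2,\qquad \V=\sigma^2v,\qquad v=\sum_{i=1}^n\|Se_i\|^2=\int\sup_{|y|\le1}(Sy)(x)^2\,d\mu(x).
\]
Here $(e_i)$ is any orthonormal basis of $\R^n$.

Let $\Pol_m=\operatorname{span}(\psi_1,\dots,\psi_m)$ and $Z_m=[\psi_k(x_i)]\in\R^{n\times m}$. Let $s_m$ be the smallest eigenvalue of $Z_m^\top Z_m/n$. Least squares on $\Pol_m$ has variance $\sigma^2v_m$, where
\[
v_m=\tr[(Z_m^\top Z_m)^{-1}]=\int\Ch_m\,d\mu,\qquad \Ch_m(x)=\sup\{p(x)^2:p\in\Pol_m,\ |p_X|\le1\}.
\]
We write w.h.p.\ for ``with probability tending to one''. The notation $Y_n=\Theta_\PP(g_n)$ means that $Y_n>0$ w.h.p.\ and that $Y_n/g_n$ and $g_n/Y_n$ are bounded in probability. Positive constants $c,C$ never depend on $n$.

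\subsection{Assumptions and Settings}

The first two assumptions are those of \cite{cheng}.

\paragraph{Exponential eigen-decay (EE)}
$\lambda_k=\Theta(e^{-ak})$ and $|\theta_k^*|=\Theta(e^{-rk})$, with $a,r>0$ and $a\ne2r$. Unless stated otherwise, $\lambda=\Theta(e^{-bn})$ with $b\in(0,\infty]$, where $b=\infty$ means $\lambda=0$. The ridge is strong if $b\le a$.

\paragraph{Generic features (GF)}
Almost everywhere and for all $k$,
\[
\sum_{l\le k}\psi_l^2\le Ck,\qquad c\le\frac{\sum_{l>k}\lambda_l\psi_l^2}{\sum_{l>k}\lambda_l}\le C,\qquad \frac{\sum_{l>k}\lambda_l^2\psi_l^2}{\sum_{l>k}\lambda_l^2}\le C .
\]

\paragraph{Fourier features (FF)}
The measure $\mu$ is uniform on $\R/\Z$, and $\psi_1=1$, $\psi_{2j}=\sqrt2\cos(2\pi jx)$, $\psi_{2j+1}=\sqrt2\sin(2\pi jx)$.

\medskip
Under (EE), Fourier features satisfy (GF), because they are bounded and $\psi_{2j}^2+\psi_{2j+1}^2=2$. The basic example is the Poisson kernel
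\[
K(x,x')=\frac{1-\varrho^2}{1-2\varrho\cos 2\pi(x-x')+\varrho^2},\qquad\varrho=e^{-2a}.
\]
It is analytic, shift-invariant, and a dot-product kernel on the circle.

\section{Main result}

\subsection{Overview}

The function
\[
\Psi(q)=\frac2\pi\int_0^\infty\frac{e^{-qt}}{\cosh t}\,dt=\frac4\pi\int_0^1\frac{y^q}{1+y^2}\,dy
\]
decreases continuously from $1$ to $0$ on $(0,\infty)$. For $\kappa\in(0,1)$, define the exponent $\gamma(\kappa)$ by
\[
\Psi\big(2/\gamma(\kappa)\big)=\kappa .
\]
Then $\gamma$ increases from $0$ to $\infty$. It equals $1$ at $\kappa=\Psi(2)=4/\pi-1$, and it equals $2$ at $\kappa=(2/\pi)\log2$. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Features & Ridge & Stated in \cite[Table 1]{cheng} & This paper\\
\midrule
$\V/\sigma^2$ & Gaussian & $b<a$ & $\Theta(n^{-1+b/a})$ & $b/(a-b)+o(1)$\\
$\V/\sigma^2$ & Fourier & $b/a<4/\pi-1$ & $O(n^{-1+b/a})$ & $\Theta(1)$\\
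$\V/\sigma^2$ & Fourier & $4/\pi-1\le b/a<1$ & $O(n^{-1+b/a})$ & $n^{\gamma(b/a)-1+o(1)}$\\
$\V/\sigma^2$ & worst (GF) & $b\le a$ & $O(n^{-1+b/a})$ & $e^{(b-o(1))n}$\\
$\V/\sigma^2$ & worst (GF) & $\lambda=0$ & no rate given & $e^{\Theta(n^2)}$\\
$\B$ & worst (GF) & any $b$ & $e^{-\Omega(n)}$ & $e^{-\Theta(n/\log n)}$\\
\bottomrule
\end{tabular}
\caption{Learning curves under (EE). All rates hold in probability.}
\label{tab}
\end{table}

\paragraph{Corrections to the stated rates}
Our results contradict the rates in the fourth column. The proofs of those rates in \cite{cheng} truncate the spectrum at $k\approx bn/a$. For this $k$, the term $k/n$ in their variance bound is a constant, and their concentration step for (GF) does not apply, since it requires $k\log k=O(n)$. Our results do not concern the polynomial rows of their table.

\subsection{Detailed discussion}

\paragraph{Fourier versus Gaussian features}

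\begin{theorem}[Threshold for Gaussian equivalence]\label{thm:krr}
Assume (EE) with $b<a$. With independent standard Gaussian features, $\V\to\sigma^2b/(a-b)$ in probability. Under (FF),
\[
\V=\begin{cases}\Theta_\PP(\sigma^2),& b/a<4/\pi-1,\\[2pt] \sigma^2\,n^{\gamma(b/a)-1+o_\PP(1)},& b/a\ge4/\pi-1.\end{cases}
\]
\end{theorem}

The proof uses only that the ridge cuts the spectrum sharply (Lemma~\ref{lem:transfer}). It therefore also covers the periodic Gaussian kernel with $\lambda=\lambda_{\lfloor\kappa n\rfloor}$, with $\kappa$ in place of $b/a$. The main work is the following theorem.

\begin{theorem}[Random Fourier matrices]\label{thm:matrix}
Assume (FF) and $m/n\to\kappa\in(0,1)$. Then
\[
s_m=n^{-\gamma(\kappa)+o_\PP(1)}.
\]
Moreover, $v_m=\Theta_\PP(1)$ if $\kappa<4/\pi-1$, and $v_m=n^{\gamma(\kappa)-1+o_\PP(1)}$ otherwise.
\end{theorem}

The largest gap between inputs, taken alone, would suggest the exponent $\pi\kappa$ and the threshold $1/\pi\approx0.318$. The true exponent is strictly larger, because $\Psi(q)<2/(\pi q)$. It is attained on an arc of length $\Theta(\log n/n)$ where the inputs are only partly depleted. When this arc is rescaled to $[-1,1]$, their relative density is
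\[
\nu(t)=\Big(\frac{|t|}{1+\sqrt{1-t^2}}\Big)^{2/\gamma(\kappa)} .
\]

\begin{center}
\textbf{Answer to Q1: On the circle, the variance has the Gaussian order for $b/a<4/\pi-1$,\\ and exceeds it by a power of $n$ for $4/\pi-1<b/a<1$.}
\end{center}

\paragraph{Worst case over generic features}

\begin{theorem}[Worst-case learning curves]\label{thm:worst}
Fix $a>0$.
\begin{enumerate}
\item[(a)] Every kernel satisfying (GF) and (EE) obeys the following bounds.
\begin{itemize}
\item $\B\le e^{-cn/\log n}$ w.h.p., for each $b\in(0,\infty]$.
\item $v\le C\log(1/\lambda)/n$ w.h.p., for any ridge with $1\le\log(1/\lambda)\le cn/\log n$.
\item $v\le\lambda_1/(4\lambda)$ and $\log(1+v)=O_\PP(n^2)$, for any ridge.
\end{itemize}
\end{enumerate}
Conversely, each of the following holds for some fixed kernel with $\lambda_k=e^{-ak}$ and $\frac12\le|\psi_k|\le\frac32$ everywhere. Such kernels satisfy (GF).
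\begin{enumerate}
\item[(b)] For each target in (EE), w.h.p.\ $\B\ge e^{-Cn/\log n}$ for all $\lambda\ge0$.
\item[(c)] $v=\lambda^{-1+o_\PP(1)}$ whenever $n/\log n\ll\log(1/\lambda)\le n^{3/2}$, and so for every $b\in(0,\infty)$.
\item[(d)] $\log v=\Theta_\PP(n^2)$ for $\lambda=0$.
\end{enumerate}
\end{theorem}

\begin{center}
\textbf{Answer to Q2: Generic features guarantee a vanishing variance up to $\log(1/\lambda)=cn/\log n$.\\ For $\lambda=e^{-bn}$, the exponent in the trivial bound $\V=O(\sigma^2/\lambda)$ cannot be improved.}
\end{center}

\section{Proof sketch}

\begin{enumerate}
\item The variance of KRR lies between the variances of least squares with $(b/a-\eps)n$ and $(b/a+\eps)n$ features (Section~\ref{app:transfer}).
\item Suppose a trigonometric polynomial is $e^H$ times larger at its peak than at any input. On the set $I$ where it is large on a coarse scale, almost every input must lie next to one of its zeros.
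\item The Poisson--Jensen formula bounds the number of these zeros, weighted by a Green function $G$ attached to $I$. Hence the inputs are unusually sparse in $I$.
\item A Chernoff bound and the key inequality below show that this has probability at most $e^{-qH}$ at a given location, whenever $\kappa<\Psi(q)$ (Section~\ref{app:upper}).
\item The equality case of the key inequality identifies the profile $\nu$. We find this profile in the sample and build a polynomial that attains the bound (Section~\ref{app:lower}).
\item For the worst case, we perturb the Walsh functions so that fitting one direction of the labels forces a very large value on cells containing no input (Section~\ref{app:worst}).
\end{enumerate}

\paragraph{Key inequality}
Let $G$ be the Green function, with pole at $0$, of the plane slit along $\R\setminus I$. Whatever the number and position of the intervals forming $I$,
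\[
\int_\R\big(1-e^{-qG}\big)\,dx\ \ge\ q\,\Psi(q)\int_\R G\,dx .
\]
Equality holds for an interval centered at $0$. This is the source of the constant $4/\pi-1$.

\section{Related work}

\begin{enumerate}
\item Upper bounds for dependent features are given in \cite{barzilai,cheng,gavrilopoulos}, and for noiseless labels in \cite{long}. Theorem~\ref{thm:worst}(a) uses the methods of \cite{barzilai,long}. We include it to show that (b)--(d) are sharp.
\item Catastrophic overfitting under exponential eigen-decay is studied in \cite{mallinar,cheng2}, for independent features and no ridge. Tomasini et al.\ \cite{tomasini} find that spectral predictions can fail for small ridges in low dimension. The failure in Theorem~\ref{thm:krr} occurs under a strong ridge and with uniform inputs.
\item Least squares with $m$ Fourier features is stable when $n\ge Cm\log m$ \cite{bass,cohen}. For $m$ proportional to $n$, the moments of the limiting spectrum are studied in \cite{nordio,ryan}, and \cite{nordio} examines the small eigenvalues numerically. Tucci and Whiting \cite{tucci} bound the extreme singular values, including a stretched-exponential upper bound on the smallest one in the square case. To our knowledge, the exponent $\gamma(\kappa)$ and the threshold $4/\pi-1$ are new.
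\item Several ideas are borrowed. That polynomials which are small on a discrete set place their zeros next to its sparse parts is the basis of constrained equilibrium theory \cite{rakhmanov,dragnev}. The proof of the key inequality follows the conformal mapping approach to sharp conjugate function inequalities \cite{davis}. The coupon collector obstruction for Walsh functions is standard \cite{tropp11}.
\end{enumerate}

\section{Conclusion}

Under exponential eigen-decay, a strong ridge does not ensure Gaussian equivalence. On the circle, the Gaussian order of the variance is lost beyond $b/a=4/\pi-1$. Over all generic features, both the bias and the variance depart from their Gaussian rates for every $b>0$.

\paragraph{Future potential work}
At $b/a=4/\pi-1$ we prove $\V=\sigma^2n^{o_\PP(1)}$, but we do not decide whether $\V$ is bounded. We also do not treat the endpoint $b=a$ for Fourier features, or tori and spheres of higher dimension.

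\appendix
\section*{Appendix}
Section~\ref{app:transfer} deduces Theorem~\ref{thm:krr} from Theorem~\ref{thm:matrix}. Sections~\ref{app:green}--\ref{app:lower} prove Theorem~\ref{thm:matrix}, and Section~\ref{app:worst} proves Theorem~\ref{thm:worst}. The classical facts we use are stated in Section~\ref{app:tech}.

\section{From ridge regression to least squares}\label{app:transfer}

Let $Q(f)=|f_X|^2+n\lambda\|f\|_\Hk^2$. For all $y\in\R^n$ and $f\in\Hk$,
\begin{equation}\label{eq:basic}
Q(Sy)\le|y|^2,\qquad Q(f-Sf_X)\le n\lambda\|f\|_\Hk^2,\qquad \max\{\|Sf_X\|_\Hk,\|f-Sf_X\|_\Hk\}\le\|f\|_\Hk .
\end{equation}
To see this, let $Jf=f_X$ and $A=J^*J+n\lambda$. Then $Q(f)=\langle f,Af\rangle_\Hk$, $S=A^{-1}J^*$ and $f-Sf_X=n\lambda A^{-1}f$. The case $\lambda=0$ follows by taking a limit.

\begin{lemma}\label{lem:transfer}
Let $m_-\le m_+\le n$. Suppose that $\lambda/\lambda_{m_-}$ and $\sum_{k>m_+}\lambda_k/\lambda$ decay faster than every power of $n$, and that $v_{m_+}\le n^C$ w.h.p. Then w.h.p.
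\[
(1-o(1))\,v_{m_-}\le v\le(1+o(1))\,v_{m_+}+o(1).
\]
\end{lemma}

\begin{proof}
Put $t(x)=\sum_{k>m_+}\lambda_k\psi_k(x)^2/(n\lambda)$. By Markov's inequality, $\sum_it(x_i)=o(1)$ w.h.p. Let $Q(f)\le1$, and let $p$ be the projection of $f$ onto $\Pol_{m_+}$. Cauchy--Schwarz gives $|f-p|\le\sqrt t$ pointwise. Hence $|p_X|\le1+o(1)$, and $|f|\le(1+o(1))\Ch_{m_+}^{1/2}+\sqrt t$. Together with \eqref{eq:basic}, this gives
\[
v\le\bar v:=\int\sup_{Q(f)\le1}f(x)^2\,d\mu\le(1+o(1))\,v_{m_+}+o(1).
\]
For $p\in\Pol_{m_-}$, \eqref{eq:basic} gives
\[
\|p-Sp_X\|^2\le\bar v\,Q(p-Sp_X)\le\bar v\,n(\lambda/\lambda_{m_-})\|p\|^2=o(1)\|p\|^2 .
\]
Choose a basis $(p_l)$ of $\Pol_{m_-}$ whose vectors $(p_l)_X$ are orthonormal. Then
\[
v\ge\sum_l\|S(p_l)_X\|^2\ge(1-o(1))\sum_l\|p_l\|^2=(1-o(1))\,v_{m_-}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Apply Lemma~\ref{lem:transfer} with $m_\pm=\lfloor(b/a\pm\eps)n\rfloor$. The sizes of $v_{m_\pm}$ are given by Lemma~\ref{lem:rm}(ii) for Gaussian features and by Theorem~\ref{thm:matrix} for Fourier features. The claims follow because $\eps>0$ is arbitrarily small and $\gamma$ is continuous.
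\end{proof}

\section{Key inequality}\label{app:green}

Call $I\subset\R$ \emph{admissible} if it contains $0$ and is a finite union of bounded open intervals with disjoint closures. Put $E=\R\setminus I$ and $\Omega=\C\setminus E$. Let $g(z,\zeta)$ be the Green function of $\Omega$, extended by zero to $E$, and let $\omega$ be the harmonic measure of $\Omega$ at $0$. Write $G=g(\cdot,0)$ and $\|G\|_1=\int_\R G\,dx$. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:G}
G(z)=\int\log|1-t/z|\,d\omega(t).
\end{equation}

\begin{proposition}\label{prop:key}
For every admissible $I$ and all $q,M>0$,
\[
\omega(\{|t|\ge M\})\le\frac{\|G\|_1}M,\qquad \int_\R(1-e^{-qG})\,dx\ge q\Psi(q)\|G\|_1 .
\]
\end{proposition}

\begin{proof}
In the upper half-plane, $G$ is positive and harmonic and vanishes at infinity. It is continuous up to $\R$, apart from a logarithmic singularity at $0$. So it is the Poisson integral of its boundary values, and
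\begin{equation}\label{eq:poisson}
\pi y\,G(iy)\uparrow\|G\|_1\qquad\text{as }y\uparrow\infty .
\end{equation}
By \eqref{eq:G}, $G(iM)\ge\frac12(\log2)\,\omega(\{|t|\ge M\})$. Since $\pi\log2>2$, the first claim follows.

For the second claim, let $\omega_\pm>0$ be the masses that $\omega$ gives to the two half-lines, and put $\alpha=\frac\pi2(\omega_--\omega_+)$. Thus $|\alpha|<\pi/2$. For $\im z>0$, define
\[
W(z)=i\alpha+\int\log(1-t/z)\,d\omega(t).
\]
The argument of $1-t/z$ lies in $(0,\pi)$ for $t>0$ and in $(-\pi,0)$ for $t<0$. Hence $W$ is a holomorphic map into the half-strip $\Pi=\{\re w>0,\ |\im w|<\pi/2\}$. Moreover $\re W=G$, and $W(iy)\to i\alpha$ as $y\to\infty$.

Let $\varphi(t)=1-e^{-qt}$, and let $\Phi$ be the bounded harmonic function on $\Pi$ with boundary values $\varphi(\re w)$. Since $\varphi$ is concave, $\varphi(\re w)$ is bounded and superharmonic, so $\Phi(w)\le\varphi(\re w)$. Therefore $\Phi\circ W$ is a bounded harmonic function lying below $\varphi(G)$. Its Poisson representation gives
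\[
\pi y\,\Phi(W(iy))\le\int_\R\varphi(G)\,dx .
\]
In view of \eqref{eq:poisson}, it remains to show that $\lim_{w\to i\alpha}\Phi(w)/\re w\ge q\Psi(q)$.

The function $\sinh$ maps $\Pi$ conformally onto the right half-plane and sends $t\pm i\pi/2$ to $\pm i\cosh t$. Writing $\sinh w=\xi+i\eta$, we get
\[
\Phi(w)=\frac1\pi\int_{|s|>1}\frac{\xi}{\xi^2+(s-\eta)^2}\,\varphi(\arccosh|s|)\,ds .
\]
As $w\to i\alpha$, we have $\xi/\re w\to\cos\alpha$ and $\eta\to\sin\alpha$. Integration by parts yields
\[
\lim_{w\to i\alpha}\frac{\Phi(w)}{\re w}
=\frac{\cos\alpha}\pi\int_0^\infty\varphi'(t)\Big(\frac1{\cosh t-\sin\alpha}+\frac1{\cosh t+\sin\alpha}\Big)dt
=\frac2\pi\int_0^\infty(-\varphi''(t))\arctan\frac{\sinh t}{\cos\alpha}\,dt .
\]
Since $-\varphi''>0$, this is smallest at $\alpha=0$, where it equals $q\Psi(q)$.
\end{proof}

\section{Upper bound for Fourier features}\label{app:upper}

In this section and the next, we rescale the circle to $\R/n\Z$ and lift the inputs to an $n$-periodic set $\tilde X\subset\R$ of density one. Functions in $\Pol_m$ then have exponential type at most $\pi m/n$, and
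\[
s_m=\min_{p\in\Pol_m\setminus\{0\}}\frac{|p_X|^2}{\int_0^np^2\,dx}.
\]

\subsection{A local large deviation bound}

\begin{proposition}\label{prop:local}
Let $0<\kappa<\Psi(q)$. There are $M$ and $H_0$ such that the following holds for $H_0\le H\le n/(3M)$. Outside an event of probability $e^{-qH}$, no entire function $f$ satisfies
\[
|f(z)|\le e^{\pi\kappa|\im z|}\ \text{ on }\C,\qquad |f(0)|\ge\tfrac12,\qquad |f|\le e^{-H}\ \text{ on }\tilde X\cap[-MH,MH].
\]
\end{proposition}

\begin{proof}
Choose $q'>q$ and an integer $M$ with $\kappa+1/M\le\Psi(q')$. Choose $\eps>0$ with $q'(1-6\eps)>q$, and then $A\ge1$ with $4Me^{-A}\le\eps$. Small constants $\eta$ and $\delta$ are chosen below in this order, and $H_0$ is chosen last. Let $w_i$ denote the points of $H^{-1}\tilde X\cap[-M,M]$. Each input contributes at most one of them, with density $H/n$.

\emph{Step 1: most points are isolated.} Call $w_i$ isolated if no other $w_j$ lies within $2\eta/H$ of it. If more than $\eps H/A$ points are not isolated, there are $k=\lceil\eps H/(3A)\rceil$ disjoint pairs at distance at most $2\eta/H$. This has probability at most
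\[
\frac1{k!}\Big(n^2\cdot\frac{2MH}n\cdot\frac{4\eta}n\Big)^k\le\Big(\frac{24eMA\eta}\eps\Big)^k\le e^{-q'H}
\]
for $\eta$ small enough. We discard this event.

\emph{Step 2: the set where $f$ is large.} Suppose $f$ exists, and put $F(w)=f(Hw)$. Let $\zeta_1,\dots,\zeta_N$ be the zeros of $F$ in $|w|<4M$, with multiplicity. Jensen's formula on $|w|\le8M$ gives $N\le C_MH$. The function $h=\log|F|-\sum_j\log|w-\zeta_j|$ is harmonic in $|w|<4M$. It is at most $C_MH$ there, by the maximum principle on $|w|\le8M$, and $h(0)\ge-C_MH$. By Harnack's inequality, $|\nabla h|\le C_MH$ on $|w|\le2M$. Hence
\[
u(w)=h(w)+\sum_j\log\max\{|w-\zeta_j|,\delta\}
\]
satisfies $u\ge\log|F|$ and is $(C_MH/\delta)$-Lipschitz on $[-M,M]$.

Take $1/\delta$ to be an integer, and divide $[-M,M]$ into closed blocks of length $\delta^2$. Let $I$ be the interior of the union of the blocks on which $\max u>-(1-\eps)H$. Since $u(0)\ge-\log2$, the set $I$ is admissible. It belongs to a finite family that depends only on $M$ and $\delta$. For small $\delta$,
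\begin{equation}\label{eq:I}
\log|F|\le-(1-\eps)H\ \text{ on }(-M,M)\setminus I,\qquad u\ge-(1-\eps/2)H\ \text{ on }I .
\end{equation}

\emph{Step 3: most points in $I$ lie next to a zero.} If $w_i\in I$, then \eqref{eq:I} gives
\begin{equation}\label{eq:near}
\sum_j\log_+\frac\delta{|w_i-\zeta_j|}=u(w_i)-\log|F(w_i)|\ge\frac{\eps H}2 .
\end{equation}
Call an isolated point of $I$ \emph{matched} if some $\zeta_j$ lies within $\eta/H$ of it, and \emph{unmatched} otherwise. Distinct matched points have distinct such zeros.

For each $j$ and each $t>0$, at most $2tH/\eta$ unmatched points lie within distance $t$ of $\zeta_j$. Integrating against $dt/t$ over $(0,\delta)$ shows that the sum of $\log_+(\delta/|w_i-\zeta_j|)$ over unmatched points is at most $2\delta H/\eta$. By \eqref{eq:near}, the number of unmatched points is then at most $4N\delta/(\eps\eta)$. This is at most $\eps H/A$ for $\delta$ small enough.

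Let $G$ be the Green function attached to $I$, and put $G^A=\min\{G,A\}$. The finitely many possible functions $G^A$ are uniformly continuous on $\C$ and vanish on $\R\setminus I$. For large $H$, replacing each matched point by its zero therefore changes $\sum_iG^A(w_i)$ by at most $\eps H$. The unmatched and the non-isolated points each contribute at most $\eps H$. Thus
\begin{equation}\label{eq:match}
\sum_iG^A(w_i)\le\sum_jG(\zeta_j)+3\eps H .
\end{equation}

\emph{Step 4: there are few zeros.} The function $\mathcal M(z)=\pi|\im z|+\int_Ig(z,t)\,dt$ is harmonic in $\Omega$, because the distributional Laplacians of its two terms cancel on $I$. Hence
\[
\log|F|-\kappa H\mathcal M+\sum_{\zeta_j\in\Omega}g(\cdot,\zeta_j)
\]
is subharmonic and bounded above in $\Omega$. Its upper limits on $E$ are at most $0$, and on $E\cap(-M,M)$ they are at most $-(1-\eps)H$, by \eqref{eq:I}. We have $\mathcal M(0)=\|G\|_1$. The two-constants theorem at $0$ and Proposition~\ref{prop:key} give
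\[
-\log2-\kappa H\|G\|_1+\sum_jG(\zeta_j)\le-(1-\eps)H\Big(1-\frac{\|G\|_1}M\Big).
\]
Combining this with \eqref{eq:match}, we obtain for large $H$
\begin{equation}\label{eq:sparse}
\sum_iG^A(w_i)\le H\big(\Psi(q')\|G\|_1-1+5\eps\big).
\end{equation}

\emph{Step 5: Chernoff bound.} Now fix $I$ in the finite family. Domain monotonicity gives $G(w)\le\arccosh(M/|w|)\le\log(2M/|w|)$ on $[-M,M]$. So $\int(G-G^A)\,dx\le4Me^{-A}\le\eps$. By Proposition~\ref{prop:key},
\[
\E\,e^{-q'\sum_iG^A(w_i)}=\Big(1-\frac Hn\int_\R(1-e^{-q'G^A})\,dx\Big)^n\le\exp\big(-q'H(\Psi(q')\|G\|_1-\eps)\big).
\]
Hence \eqref{eq:sparse} has probability at most $e^{-q'(1-6\eps)H}$. Summing over the family and adding the event of Step 1 gives at most $e^{-qH}$ for $H\ge H_0$.
\end{proof}

\subsection{From the local bound to the variance}

\begin{proposition}\label{prop:upper}
Let $m\le\kappa n$ with $\kappa<\Psi(q)$, and put $\Gamma_n=(n\log n)^{2/q}$. Then $s_m\ge c/\Gamma_n$ w.h.p. Moreover, $v_m=O_\PP(1)$ if $q>2$, and $v_m=O_\PP(\Gamma_n^{1-q/2}\log^2n)$ if $q<2$.
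\end{proposition}

\begin{proof}
By Bernstein's inequality, a function of type at most $\pi$ that attains its maximum modulus on $\R$ attains at least half of it at some $x_0\in\frac14\Z$. The law of $\tilde X$ is translation invariant, so Proposition~\ref{prop:local} can be applied around any such $x_0$.

\emph{Uniform bound.} If $\sup\Ch_m>\Gamma_n$, some $p\in\Pol_m$ has $|p_X|\le1$ and $\|p\|_\infty^2>\Gamma_n$. Apply Proposition~\ref{prop:local} to $p(x_0+\cdot)/\|p\|_\infty$ with $H=\frac12\log\Gamma_n$. There are $4n$ choices of $x_0$ modulo $n$, so
\begin{equation}\label{eq:sup}
\PP(\sup\Ch_m>\Gamma_n)\le4ne^{-qH}=4/\log n .
\end{equation}

\emph{Smallest eigenvalue.} Choose $\eps>0$ with $\kappa+3\eps<\Psi(q)$. Let $D$ be the Dirichlet kernel of degree $\lfloor\eps n\rfloor$, normalized by $D(0)=1$. Then $\|D\|^2\le1/(\eps n)$. For $p\in\Pol_m$, the product $p\,D(\cdot-x)$ lies in $\Pol_{m'}$ with $m'=\lfloor(\kappa+3\eps)n\rfloor$. By \eqref{eq:sup} for $m'$, w.h.p.\ all $p$ and $x$ satisfy
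\[
p(x)^2\le\Gamma_n\sum_ip(x_i)^2D(x_i-x)^2 .
\]
Integrating in $x$ gives $s_m\ge\eps/\Gamma_n$.

\emph{Pointwise tail.} Fix $\kappa'\in(\kappa,\Psi(q))$ and an integer $d\ge2/q$. Let $M$ be given by Proposition~\ref{prop:local} for $\kappa'$. Put $\chi(x)=(\sin\beta x/(\beta x))^d$, where $d\beta=\pi(\kappa'-\kappa)$. Then $|\chi(x)|\le C_0(1+|x|)^{-d}$.

Suppose $\Ch_m(0)>T^2$ with $T$ large. Take $p\in\Pol_m$ with $|p_X|\le1$ and $|p(0)|>T$. The function $f=p\chi/\|p\chi\|_\infty$ has type at most $\pi\kappa'$, and $|f(x_0)|\ge\frac12$ for some $x_0\in\frac14\Z$. On $\tilde X$ it satisfies $|f(x)|\le C_0T^{-1}(1+|x|)^{-d}$. Define
\[
H(x_0)=\log(T/C_0)+\begin{cases}0,&|x_0|\le\log^2T,\\ d\log(|x_0|/2),&|x_0|>\log^2T.\end{cases}
\]
In the second case $MH(x_0)\le|x_0|/2$. So in both cases $f(x_0+\cdot)$ has the properties in Proposition~\ref{prop:local}, with $H=\min\{H(x_0),n/(3M)\}$. When the minimum is $n/(3M)$, the exceptional event depends only on $x_0$ modulo $n$. A union bound gives
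\[
\PP(\Ch_m(0)>T^2)\le\sum_{x_0\in\frac14\Z}e^{-qH(x_0)}+4ne^{-qn/(3M)}\le CT^{-q}\log^2T+Ce^{-cn}.
\]

\emph{Variance.} The same tail bound holds at every $x$. Therefore
\[
\E\int\min\{\Ch_m,\Gamma_n\}\,d\mu\le C+C\int_1^{\Gamma_n}t^{-q/2}\log^2t\,dt .
\]
The bounds on $v_m$ follow from \eqref{eq:sup} and Markov's inequality.
\end{proof}

\section{Matching lower bound}\label{app:lower}

Fix $q>0$ and let $\kappa=\Psi(q)$. For $I=(-1,1)$ we have $G(t)=\arccosh(1/|t|)$ on $I$. Define
\[
\nu=e^{-qG}\ \text{ on }[-1,1],\qquad \mathcal I=\int_{-1}^1(\nu\log\nu-\nu+1)\,dt>0 .
\]
The number $\mathcal I$ is the large deviation cost for a Poisson process to have density $\nu$. We first extend $\nu$ to a density for the zeros of the polynomial.

\begin{lemma}\label{lem:profile}
For every $\eps>0$, there are $R>1$ and a bounded density $\nu_R\ge0$ on $[-R,R]$, equal to $\nu$ on $[-1,1]$, with $\int\nu_R<2\kappa R$, such that the continuous function
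\[
U_R(w)=\int_{-R}^R\log|w-x|\,(\nu_R(x)-\kappa)\,dx
\]
satisfies $U_R(0)>\mathcal I/q-\eps$, and $U_R(w)\le\eps$ for all real $|w|\ge1$.
\end{lemma}

\begin{proof}
Let $\rho=\kappa-\nu$. It is even and strictly decreasing in $|t|$. The substitution $|t|=1/\cosh s$ gives
\[
\int_{-1}^1G\,dt=\pi,\qquad\int_{-1}^1(1-\nu)\,dt=\pi q\kappa,\qquad\int_{-1}^1\frac{\rho(t)\,dt}{\sqrt{1-t^2}}=0 .
\]
The first two identities imply $\mathcal I=q\int G\rho\,dt$.

Let $P(t,x)$ be the density of harmonic measure in Lemma~\ref{lem:pot}, and put $\tau(x)=\int_{-1}^1P(t,x)\rho(t)\,dt$ for $|x|>1$. Then $\int\tau=\int\rho$ and $\tau(x)=O(x^{-2})$ at infinity. Symmetrizing in $t$ and using the third identity gives
\[
\tau(x)=\frac{|x|\sqrt{x^2-1}}\pi\int_{-1}^1\frac{-\rho(t)}{x^2-t^2}\,\frac{dt}{\sqrt{1-t^2}} .
\]
Both $-\rho(t)$ and $1/(x^2-t^2)$ increase strictly with $|t|$, and $\rho$ has arcsine mean zero. So $\tau>0$, by Chebyshev's correlation inequality. The weight multiplying $-\rho$ has total mass one, so $\tau\le1$.

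Lemma~\ref{lem:pot} gives
\[
U(w):=\int_{|x|>1}\log|w-x|\,\tau(x)\,dx-\int_{-1}^1\log|w-t|\,\rho(t)\,dt=\int_{-1}^1g(w,t)\rho(t)\,dt .
\]
Thus $U(0)=\mathcal I/q$, and $U(w)=0$ for real $|w|\ge1$. Put $\nu_R=\kappa+\tau$ on $1<|x|\le R$. Then
\[
\int\nu_R=2\kappa R-\int_{|x|>R}\tau,\qquad U_R(w)=U(w)-\int_{|x|>R}\log|w-x|\,\tau(x)\,dx .
\]
Hence $U_R\le U+2\sup_{|x|>R}\tau$ on $\R$, and $U_R(0)\to U(0)$ as $R\to\infty$. Any large $R$ works.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\eps>0$ be small and $m\ge(\kappa+2\eps)n$. Then w.h.p.\ $s_m\le n^{-2/q+C_q\eps}$, where $C_q$ depends only on $q$.
\end{proposition}

\begin{proof}
Let $L=(1-\eps)(\log n)/\mathcal I$.

\emph{Step 1: the profile occurs.} Extend the inputs to an i.i.d.\ sequence and keep a $\mathrm{Poisson}(n+n^{2/3})$ number of terms. This gives a Poisson process of intensity $1+n^{-1/3}$ on $\R/n\Z$, which contains all the inputs w.h.p.

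Take $\lfloor n/(2L)\rfloor$ disjoint arcs of length $2L$. Rescale each arc to $[-1,1]$ and divide it into $\lceil\sqrt L\rceil$ equal intervals $J$. Call the arc good if every $J$ contains exactly $\lfloor L\int_J\nu\rfloor$ Poisson points. By Stirling's formula, this has probability $e^{-L\mathcal I+o(L)}=n^{-1+\eps+o(1)}$. The arcs are independent, so w.h.p.\ one is good. Translate it to $[-L,L]$. A union bound also shows that w.h.p.\ every unit interval contains at most $\log n$ points of $\tilde X$.

\emph{Step 2: an entire function.} Take $R$ from Lemma~\ref{lem:profile}. Let $Y$ consist of the rescaled Poisson points of the good arc, together with the points that divide $1<|x|\le R$ into intervals of $\nu_R$-mass $1/L$. Then $L^{-1}\sum_{t\in Y}\delta_t$ converges weakly to $\nu_R$, uniformly over good configurations. Define
\[
F(w)=\sin(\pi\kappa Lw)\ \frac{\prod_{t\in Y}(w-t)}{\prod_{|j|\le\kappa LR}\big(w-j/(\kappa L)\big)} .
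\]
This function is entire of type $\pi\kappa L$. We claim that for large $n$,
\begin{equation}\label{eq:F}
|F(w)|\le e^{2\eps L}\ \text{ for real }|w|\ge1,\qquad |F(w_0)|\ge e^{L(\mathcal I/q-\eps)}\ \text{ for some }w_0\in[-1,1].
\end{equation}

Since $\int\nu_R<2\kappa R$, the degree of the denominator exceeds $|Y|$ by at least $cL$. Hence $|F(w)|\le1$ for real $w$ outside a fixed compact interval.

On that interval, bound $\log|w-t|$ above by $\log\max\{|w-t|,\delta\}$. Weak convergence, followed by $\delta\to0$, gives
\[
\frac1L\sum_{t\in Y}\log|w-t|\le\int\log|w-x|\,\nu_R(x)\,dx+o(1)
\]
uniformly in $w$, because $\nu_R$ is bounded. For the denominator, surround each point $j/(\kappa L)$ by the centered interval of length $1/(\kappa L)$. If $w$ is not interior to it, concavity shows that $\log|w-j/(\kappa L)|$ is at least the mean of $\log|w-x|$ over it. If $w$ is interior to it, that mean is negative, and $|\sin(\pi\kappa Lw)|/|w-j/(\kappa L)|\le\pi\kappa L$. Altogether $L^{-1}\log|F|\le U_R+o(1)$ uniformly, which proves the first part of \eqref{eq:F}.

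For the second part, take an interval $J\subset[-1,1]$ around $0$ on which $U_R>\mathcal I/q-\eps$. The function $t\mapsto\int_J\log|w-t|\,dw$ is continuous, and $\int_J\log|\sin(\pi\kappa Lw)|\,dw=O(1)$. Hence $L^{-1}\int_J\log|F|\to\int_JU_R$, and $w_0$ exists.

\emph{Step 3: a trigonometric polynomial.} Put
\[
x_0=Lw_0,\qquad\chi(x)=\Big(\frac{\sin(\pi\eps x/2)}{\pi\eps x/2}\Big)^2,\qquad f(x)=F(x/L)\,\chi(x-x_0).
\]
The function $f$ is integrable and has type at most $\pi(\kappa+\eps)$. By Lemma~\ref{lem:entire}, $p(x)=\sum_{j\in\Z}f(x+jn)$ belongs to $\Pol_m$. Since $f$ vanishes on $\tilde X\cap[-L,L]$, \eqref{eq:F} gives
\[
|p_X|\le\sum_{x\in\tilde X}|f(x)|\le Ce^{2\eps L}\log n,\qquad|p(x_0)|\ge e^{L(\mathcal I/q-\eps)}-Ce^{2\eps L}.
\]
Bernstein's inequality gives $\int_0^np^2\ge c\|p\|_\infty^2$. Therefore $s_m\le Ce^{-2L(\mathcal I/q-3\eps)}\log^2n$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
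Let $m/n\to\kappa\in(0,1)$ and $q^*=2/\gamma(\kappa)$. Proposition~\ref{prop:upper} applies for every $q<q^*$. Proposition~\ref{prop:lower} applies for every $q>q^*$ and all small $\eps$. Together they give $s_m=n^{-\gamma(\kappa)+o_\PP(1)}$.

If $\kappa<4/\pi-1$, we can take $2<q<q^*$, so $v_m=O_\PP(1)$. Otherwise, letting $q\uparrow q^*$ gives $v_m\le n^{\gamma(\kappa)-1+o_\PP(1)}$. The lower bounds follow from $v_m\ge1/(ns_m)$ and $v_m\ge m^2/\tr[Z_m^\top Z_m]\ge m/(2n)$.
\end{proof}

\section{Worst case over generic features}\label{app:worst}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
By Lemma~\ref{lem:rm}(i), w.h.p.\ $Z_k^\top Z_k\succeq\frac n2\mathrm{Id}$ for all $k\le k_0=\lfloor c_0n/\log n\rfloor$. Let $f\in\Hk$, and let $p$ be its projection onto $\Pol_k$. By (GF) and (EE), $\|f-p\|_\infty^2\le C\lambda_k\|f\|_\Hk^2$ and $\|p\|_\infty^2\le Ck\|p\|^2\le Ck|p_X|^2/n$. Hence
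\[
\|f\|_\infty^2\le Ck\big(|f_X|^2/n+\lambda_k\|f\|_\Hk^2\big).
\]
Taking $k=k_0$ and $f=f^*-Sf^*_X$, and using \eqref{eq:basic}, gives the bias bound. Taking $k=\lceil a^{-1}\log(1/\lambda)\rceil$ and $f=Sy$ gives $v\le Ck/n$ whenever $k\le k_0$.

Let $\mathbf K$ be the kernel matrix. Since $\|f\|^2\le\lambda_1\|f\|_\Hk^2$,
\[
v\le\lambda_1\tr[\mathbf K(\mathbf K+n\lambda)^{-2}]\le\lambda_1\min\{1/(4\lambda),\ \tr\mathbf K^{-1}\}.
\]
Under (GF) and (EE), the $\psi_l$ are uniformly bounded. The lower bound in (GF) then gives $\sum_{k<l\le k+\ell}\psi_l^2\ge c$ for a fixed $\ell$ and all $k$. So for large $M$, the diagonal entries of $Z_MZ_M^\top$ are at least $cM$. Each off-diagonal entry has second moment $M$. By Markov's inequality for the Frobenius norm, $Z_MZ_M^\top\succeq\frac{cM}2\mathrm{Id}$ with probability at least $1-Cn^2/M$. Since $\mathbf K\succeq\lambda_MZ_MZ_M^\top$, we get $\log(1+v)=O_\PP(n^2)$.
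\end{proof}

\subsection{Bias}

Let the input be a sequence of independent uniform signs that includes $r_1,r_2,\dots$. Let $w_1,w_2,\dots$ be the Walsh functions, that is, the finite products of the $r_j$. Order them so that the first $2^j$ depend only on $r_1,\dots,r_j$. A \emph{cell of level $j$} is a set obtained by fixing $r_1,\dots,r_j$. It is \emph{empty} if it contains no input.

From now on, $N=2^j$ is the power of two in $[2n/\log n,\,4n/\log n)$. A cell of level $j$ is empty with probability at least $(1-o(1))n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality,
\begin{equation}\label{eq:empty}
\text{any fixed $\ell$ cells of level $j$ include an empty one with probability at least }1-2\sqrt n/\ell .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
Take $\psi_k=w_k$, and put $h=\sum_{l\le N}\lambda_l^{-1/2}\theta_l^*w_l$. Its coefficients have size $\Theta(e^{(a/2-r)l})$. Since $a\ne2r$, we have $\|h\|_\infty\le C\|h\|$ and $\|h\|\ge c$. So $|h|\ge c$ on a constant fraction of the cells of level $j$. By \eqref{eq:empty}, w.h.p.\ one such cell $D$ is empty.

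The function $u=N\mathbf 1_D=\sum_{l\le N}w_l(D)w_l$ vanishes at the inputs. It is therefore $\Hk$-orthogonal to $Sf_X^*$ for every $\lambda$. Thus
\[
c\le|h(D)|=|\langle f^*-Sf_X^*,u\rangle_\Hk|\le\sqrt\B\,\Big(\sum_{l\le N}\lambda_l^{-2}\Big)^{1/2}\le C\sqrt\B\,e^{aN}.\qedhere
\]
\end{proof}

\subsection{Variance}

Let $\xi_1,\xi_2,\dots$ be orthonormal $\pm1$-valued functions, orthogonal to all the $w_l$. Given an increasing sequence $t_l\ge1$, put
\[
\delta_l=e^{-t_l},\qquad\psi_l=\sqrt{1-\delta_l^2}\;w_l+\delta_l\xi_l,\qquad\lambda_l=e^{-al}.
\]
The $\psi_l$ are orthonormal, and $\frac12\le|\psi_l|\le\frac32$.

\begin{lemma}\label{lem:walsh}
Let $k=k(n)\le C\log^2n$ and $M=M(n)\ge k$. Suppose that $t_k\ge\sqrt n$, that $t_{l+1}-t_l\ge\sqrt n$ for all $l\ge k$, and that
\begin{equation}\label{eq:budget}
2t_k+aN+\sqrt n\le\min\{aM,\ \log(1/\lambda)\}.
\end{equation}
Let $\mathcal U\subset\R^n$ be spanned by the vectors $(w_l)_X$ with $l\le M$ and $(\xi_l)_X$ with $l<k$. Then, outside an event of probability $o(1)$, the condition $\dist((\xi_k)_X,\mathcal U)\ge1$ implies $v\ge ce^{2t_k}/n^2$.
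\end{lemma}

\begin{proof}
Choose $i$ with $k\le2^i<2k$. By \eqref{eq:empty} and a union bound, w.h.p.\ every cell of level $i$ contains an empty cell of level $j$. Pick one in each, and let $D$ be their union. The function
\[
2^{j-i}w_k\mathbf 1_D=\sum_{l\le N}c_lw_l
\]
vanishes at the inputs. Its conditional expectation given $r_1,\dots,r_i$ is $w_k$, and its $L^1$ norm is one. Hence $c_l=0$ for $l<k$, $c_k=1$, and $|c_l|\le1$ for all $l$.

Put $f=\delta_k^{-1}\sum_{l\le N}c_l(1-\delta_l^2)^{-1/2}\psi_l$. Its Walsh part vanishes at the inputs, so
\[
|f_X-(\xi_k)_X|=o(1),\qquad\|f\|_\Hk^2\le Ce^{2t_k+aN}.
\]
Write $\hat f=Sf_X=\sum_l\hat c_l\psi_l$. By \eqref{eq:basic} and \eqref{eq:budget},
\[
|\hat f_X-f_X|^2\le n\lambda\|f\|_\Hk^2=o(1),\qquad\sum_{l>M}|\hat c_l|\le Ce^{-aM/2}\|f\|_\Hk=o(n^{-1/2}).
\]
If $\dist((\xi_k)_X,\mathcal U)\ge1$, it follows that
\[
1-o(1)\le\dist(\hat f_X,\mathcal U)\le\sqrt n\sum_{l=k}^M\delta_l|\hat c_l|+o(1)\le2\sqrt n\,\delta_k\|\hat f\|+o(1).
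\]
Therefore $v\ge\|\hat f\|^2/|f_X|^2\ge c\,\delta_k^{-2}/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(c)]
Let the $\xi_l$ be further independent uniform signs, and take $t_l=e^{\sqrt l}$. Write $\Lambda=\log(1/\lambda)$ and fix $\eps\in(0,1)$. Let $k$ be the largest index with $2t_k\le(1-\eps)\Lambda$. Then $k=O(\log^2n)$, and $2t_k\sim(1-\eps)\Lambda$ because $t_{l+1}/t_l\to1$. Let $M$ be the least power of two that is at least $\max\{n,\Lambda/a\}$, so that $M=O(n^{3/2})$. Since $N=o(\Lambda)$, the hypotheses of Lemma~\ref{lem:walsh} hold.

Partition the input space into $M$ cells of the same level. The vectors $(w_l)_X$ with $l\le M$ span a space whose dimension is the number of occupied cells. If the first $\lfloor n/2\rfloor$ inputs occupy at least $n/4$ cells, each remaining input independently falls into one of those cells with probability at least $n/(4M)$. Otherwise, the first half already has at least $n/4-1$ repetitions. In either case, w.h.p.\ at most $n-c\sqrt n$ cells are occupied. So $\mathcal U$ has codimension $d\ge c\sqrt n-k$.

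The vector $(\xi_k)_X$ consists of independent signs and is independent of $\mathcal U$. Its squared distance to $\mathcal U$ has conditional mean $d$ and conditional variance at most $2d$, so it exceeds $1$ w.h.p. Lemma~\ref{lem:walsh} gives $\log v\ge(1-\eps-o(1))\Lambda$ w.h.p. Part (a) gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(d)]
Let $r_0$ be one further independent sign. Take $\xi_l=r_0r_l$ and $t_l=1+a2^l/8$. Fix $\eps>0$, choose $k$ with $\eps n^2/2<2^k\le\eps n^2$, and put $M=2^{k-1}$. Since $2t_k=2+aM/2$, the hypotheses of Lemma~\ref{lem:walsh} hold for $\lambda=0$.

Two given inputs agree in $r_0,\dots,r_{k-1}$ and differ in $r_k$ with probability $2^{-k-1}$. These events are pairwise independent. By Chebyshev's inequality, such a pair exists with probability at least $1-C\eps$. Every vector in $\mathcal U$ has equal entries on this pair, while $(\xi_k)_X$ has opposite entries. So $\dist((\xi_k)_X,\mathcal U)\ge\sqrt2$.

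Hence $\log v\ge c\eps n^2$ with probability at least $1-C\eps-o(1)$, where $c$ and $C$ do not depend on $\eps$. Together with part (a), this proves the claim.
\end{proof}

\section{Technical lemmata}\label{app:tech}

\begin{lemma}[Green functions, see {\cite[Chapters 3--5]{ransford}}]\label{lem:pot}
Let $I$ be admissible, let $t\in I$, and let $\omega_t$ be the harmonic measure of $\Omega$ at $t$. The Green function is symmetric and increases with the domain. The function $g(\cdot,t)$ is continuous away from $t$, vanishes on $E\cup\{\infty\}$, and satisfies
\[
g(z,t)=\int\log|z-x|\,d\omega_t(x)-\log|z-t| .
\]
For $I=(-1,1)$, the measure $\omega_t$ has density $P(t,x)=\frac1{\pi|x-t|}\sqrt{\frac{1-t^2}{x^2-1}}$ on $|x|>1$.

(Two-constants theorem.) Let $u$ be subharmonic and bounded above in $\Omega$. If its upper limits are at most $0$ on $E$ and at most $-h<0$ on a Borel set $E'\subset E$, then $u(t)\le-h\,\omega_t(E')$.
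\end{lemma}

These formulas are the standard ones after the substitution $z\mapsto1/(z-t)$. It sends $E\cup\{\infty\}$ to a finite union of compact intervals, and $\omega_t$ to the equilibrium measure of that union. For a single interval, this is the arcsine law.

\begin{lemma}[Functions of exponential type, see \cite{boas}]\label{lem:entire}
Let $f$ be entire of exponential type at most $\beta$ and bounded on $\R$. Then $|f(z)|\le\|f\|_\infty e^{\beta|\im z|}$, and Bernstein's inequality $\|f'\|_\infty\le\beta\|f\|_\infty$ holds on $\R$. If $f$ is integrable on $\R$, its Fourier transform vanishes outside $[-\beta,\beta]$. Its $n$-periodization is then a trigonometric polynomial of degree at most $\beta n/(2\pi)$.
\end{lemma}

\begin{lemma}[Random matrices]\label{lem:rm}
(i) \cite{tropp12} If $\sum_{l\le k}\psi_l^2\le R$ almost everywhere, then $\PP(s_k\le\frac12)\le ke^{-n/(8R)}$.

(ii) \cite{hastie} If $Z_m$ has i.i.d.\ standard Gaussian entries and $m/n\to\kappa\in(0,1)$, then $v_m\to\kappa/(1-\kappa)$ in probability.
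\end{lemma}

\end{document}
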